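# The Bias of Constant-step Stochastic Approximation with Parameter-dependent Markovian Noise: Exact Dependence on the Mixing Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic approximation with constant step-size $\alpha$ when the kernel of the Markovian noise depends on the iterate. Allmeier and Gast showed that the averaged iterates have bias $\alpha V+O(\alpha^2)$, and that Richardson–Romberg extrapolation removes the first term. We determine how far such guarantees can be improved in terms of the mixing time $\tau$. For smooth kernels, the smallest worst-case error obtainable from the asymptotic means of $k$ runs, with step-sizes proportional to $\alpha$, is of exact order $\min\{1,\alpha\tau^{3/2},\alpha^k\tau^{2k-1/2}\}$. For noise that ignores the iterate, it is $O((\alpha\tau)^k)$. The lower bound holds with an affine drift, an affine kernel and the ODE $\dot\theta=-\theta$. We also give a scalar example that concentrates around a false equilibrium whenever $\tau^{-3/2}\ll\alpha\ll\tau^{-1}$, and we find the exact order of the bias when only one or two derivatives of the kernel are bounded.

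## 1 Introduction

Many learning algorithms search for a zero of a vector field that they observe through noise. They are instances of the stochastic approximation (SA) recurrence
$$\theta_{n+1}=\theta_n+\alpha\big(f(\theta_n,X_n)+M_{n+1}\big),\tag{1}$$
where $M$ is a martingale difference sequence. When data are collected by a policy computed from the current iterate, $X_n$ moves according to a Markov kernel $K(\theta_n)$. The target is the equilibrium $\theta^*$ of the ODE $\dot\theta=\bar f(\theta)$, where $\bar f(\theta)$ is the mean of $f(\theta,\cdot)$ under the stationary law of $K(\theta)$.

Allmeier and Gast [1] analysed the bias in this setting. Write $\bar\theta_n=\frac1n\sum_{i=1}^n\theta_i$. For four times differentiable coefficients and small $\alpha$, they proved
$$\limsup_{n}|\mathbb E\theta_n-\theta^*|\le C\alpha,\qquad \limsup_n|\mathbb E\bar\theta_n-\theta^*-\alpha V|\le C'\alpha^2.\tag{2}$$
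Two runs with step-sizes $\alpha$ and $2\alpha$ can therefore be combined to obtain a bias $O(\alpha^2)$.

How small $\alpha$ must be for (2) to be useful depends on the mixing time $\tau$ of the kernels $K(\theta)$. When $K$ is constant, the small parameter is $\alpha\tau$. One may thus hope to prove (2) with $C=O(\tau)$ and $C'=O(\tau^2)$.

We show that this is impossible, and we find the true orders. Our main result (Corollary 5) concerns all rules, linear or not, that combine the asymptotic means of $k$ runs with step-sizes $\lambda_1\alpha,\dots,\lambda_k\alpha$. For smooth kernels, the best worst-case error is
$$\mathcal E_k(\alpha,\tau)\asymp\min\big\{1,\ \alpha\tau^{3/2},\ \alpha^k\tau^{2k-1/2}\big\}.\tag{3}$$
In particular, no fixed number of runs gains more than a constant factor over a single run when $\alpha\ge\tau^{-2}$. We also prove the following.

- The quantities $C$, $V$ and $C'$ in (2) have worst-case orders $\tau^{3/2}$, $\tau^{3/2}$ and $\tau^{7/2}$.
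- The time-scale separation $\alpha\tau\ll1$ does not justify the ODE approximation. The iterates can concentrate around $1/4$ although the ODE is $\dot\theta=-\theta$.
- The factor $\tau^{3/2}$ requires three bounded derivatives of $K$. It becomes $\tau^{3/2}\sqrt{\log\tau}$ with two, and $\tau^2$ with one.

All the lower bounds use one mechanism. In $\tau$ steps, the noise can measure $\theta$ to precision $\tau^{-1/2}$, and it can push $\theta$ by $\alpha\tau$ in a random direction. By measuring before and after the push, it can tell whether $\theta$ is being updated or is frozen, with advantage $\alpha\tau^{3/2}$. The ODE only describes how the noise behaves when $\theta$ is frozen.

*Roadmap.* Section 2 reviews earlier work, and Section 3 defines the class of models. Section 4 contains the results. Section 5 builds the examples and proves the two main lower bounds. The remaining proofs and two technical lemmas are in the appendices.

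## 2 Related work

For noise that does not depend on the iterate, the bias of constant-step SA is studied in [3, 5, 6, 8]. Huo, Chen and Xie [5] expand the bias of linear SA in powers of $\alpha$, and show that for reversible chains it is roughly proportional to the mixing time. Huo, Zhang, Chen and Xie [6] treat nonlinear SA under a condition of the form $\alpha\tau\lesssim1$, and obtain a mean squared error $O(\alpha\tau)$. Recent lower bounds concern a linear dependence on $\tau$ for such noise [13], or the dependence on the step-sizes for two time-scales [7].

Parameter-dependent kernels are classically handled with the Poisson equation [2]. The closest work to ours is [1], which does not track $\tau$. Quantitative analyses, such as [11, 14, 19], use the Lipschitz continuity of $K$ in total variation. Adding up total variation errors over one mixing time produces a term $\alpha\tau^2$, as in [19]. Theorem 1 shows that this is optimal under a Lipschitz assumption and suboptimal for smooth kernels. We know of no earlier superlinear lower bound in $\tau$ for a fixed ODE, or of an earlier threshold for extrapolation such as the one in (3).

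Several of our ingredients have precedents. Square-root gains in perturbation bounds appear for Gibbs samplers in [9, 10], and a similar gain comes from the orthogonality of score increments in policy gradient methods [18]. We obtain ours from Glaeser's inequality [4]. The scale $\sqrt{\tau\log\tau}$ is the analogue of a known rate in non-regular estimation [17].

It is known from adaptive Monte Carlo that feedback among individually unbiased kernels can create a bias [12]. Correlating a random perturbation with its effect is the idea behind Spall's method [15]. Finally, our upper bounds use the generator comparison of [1] and iterate Poisson equations in the manner of Talay and Tubaro [16].

## 3 Model and preliminaries

### 3.1 Model and first assumptions

A *model* consists of a finite set $\mathcal X$, a compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior, a drift $f$, a kernel $K$ and a martingale noise. The process $(\theta_n,X_n)$ is adapted to a filtration $(\mathcal F_n)$ and may start anywhere in $\Theta\times\mathcal X$. It follows (1) and
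$$\mathbf P(X_{n+1}=y\mid\mathcal F_n)=K_{X_n,y}(\theta_n).$$
We use quantitative versions of the assumptions of [1]. Fix an integer $r\ge1$ and a constant $L\ge1$. The norms are defined in Section 3.4.

**(A1)** For all $\alpha\le1/L$, the iterates stay in $\Theta$, $\mathbb E[M_{n+1}\mid\mathcal F_n]=0$ and $|M_{n+1}|\le L$. For $1\le j\le r/2$, there is a function $Q^{(j)}$, independent of $\alpha$, such that
$$\mathbb E[M_{n+1}^{\otimes j}\mathbf 1_{\{X_{n+1}=y\}}\mid\mathcal F_n]=Q^{(j)}_{X_n,y}(\theta_n).$$

**(A2)** The functions $f$ and $Q^{(j)}$ are $C^r$ on $\Theta$. The matrix $K$ is stochastic and $C^r$ on the set of points within distance $1$ of $\Theta$. These functions and their first $r$ derivatives are bounded by $L$.

### 3.2 Mixing time, average ODE and stability assumption

A kernel is unichain if it has a single recurrent class. In that case, let $\Pi(\theta)$ be the matrix whose rows all equal the stationary law of $K(\theta)$. Write $\bar g=\Pi g$ for a function $g(\theta,x)$. The deviation matrix $Z=(I-K+\Pi)^{-1}-\Pi$ solves the Poisson equation:
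$$(I-K)Z=Z(I-K)=I-\Pi,\qquad Z\Pi=\Pi Z=0.$$

**(A3)** For all $\theta\in\Theta$, $K(\theta)$ is unichain and $\|Z(\theta)\|\le\tau$, where $\tau\ge1$.

**(A4)** The flow $\phi_t$ of $\dot\theta=\bar f(\theta)$ leaves $\Theta$ invariant. There is a $\theta^*\in\Theta$ such that, for $0\le j\le\max(r,2)$, the following derivatives are continuous and satisfy
$$\|D^j\bar f\|\le L,\qquad \|D^j(\phi_t-\theta^*)\|\le Le^{-t/L}.$$

We denote by $\mathcal M_r(\tau)$ the class of models that satisfy (A1)–(A4). The size of $\mathcal X$ is unrestricted.

### 3.3 Discussion on the assumptions and limits

Assumption (A3) allows periodic chains, as in [1]. A chain with total variation mixing time $t$ has $\|Z\|\le4t$, and all our examples have total variation mixing time at most $\tau$. Our results therefore hold for both notions of mixing.

Assumption (A4) keeps the ODE well conditioned as $\tau$ grows, so that we measure only the effect of the noise. In (A2), the extension of $K$ beyond $\Theta$ is used in the upper bounds. It is automatic for kernels defined on all of $\mathbb R^d$, such as those induced by softmax policies.

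Our examples are infinitely differentiable and have $M=0$, so they also satisfy the assumptions of [1]. The lower bounds concern the recurrence (1) and the post-processing of its iterates. They do not cover procedures that inspect $X_n$, or that hold $\theta$ fixed for long periods between updates.

### 3.4 Notations

Vectors carry the Euclidean norm, and functions carry the supremum norm. A matrix indexed by $\mathcal X$ has norm $\|A\|=\max_x\sum_y|A_{x,y}|$. We write $\|D^jg\|$ for the supremum of $\|D^jg(\theta)v^{\otimes j}\|$ over $\theta$ and unit vectors $v$. By polarization, this also controls mixed derivatives.

The positive constants $c,C,\alpha_0$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on $d,r,L$ and, when present, on $k$ and the multipliers $\lambda_j$. In the lower bounds, $L$ and $\tau$ are assumed to exceed a constant that depends only on $k$.

## 4 Main results and illustrations

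### 4.1 Theoretical results

Our first result gives the worst-case bias for every degree of smoothness. Define
$$\rho_1(\tau)=\tau,\qquad\rho_2(\tau)=\sqrt{\tau\log(e\tau)},\qquad\rho_r(\tau)=\sqrt\tau\quad(r\ge3).$$

> **Theorem 1.** Let $r\ge1$ and $\alpha\le\alpha_0$.
>
> (i) For every model in $\mathcal M_r(\tau)$, every $n$, and every $h\in C^2$ with $\|Dh\|,\|D^2h\|\le1$,
> $$|\mathbb Eh(\theta_n)-h(\phi_{\alpha n}(\theta_0))|\le C\min\{1,\alpha\tau\rho_r(\tau)\}.$$
> (ii) For $d=2$, some model in $\mathcal M_r(\tau)$ has $\bar f(\theta)=-\theta$ and
> $$\lim_n|\mathbb E\theta_n-\theta^*|\ge c\min\{1,\alpha\tau\rho_r(\tau)\}.$$

Call a model *affine* if $M=0$ and both $f$ and $K$ are affine in $\theta$. The affine models below belong to $\mathcal M_r(\tau)$ for every $r$. The next theorem gives one scalar model that attains the smooth bound at all step-sizes, and describes its behavior when $\alpha\tau^{3/2}$ is large.

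> **Theorem 2.** For each $\tau\ge12$, there is an affine model in $\mathcal M_r(\tau)$ with $d=1$ and $\bar f(\theta)=-\theta$, and an initial condition, with the following properties. Let $\alpha\le1/10$ and $\beta=\exp(-c\min\{\tau,\alpha^2\tau^3\})$.
>
> (i) $\liminf_n\mathbb E\theta_n\ge c\min\{1,\alpha\tau^{3/2}\}$.
>
> (ii) $\limsup_n\mathbb E(\theta_n-\tfrac14)^2\le C(\alpha\tau+\beta)$.
>
> (iii) There is a second model in $\mathcal M_r(\tau)$, independent of $\alpha$, with a constant kernel and $\bar f(\theta)=\frac14-\theta$. The laws of $(\theta_0,\dots,\theta_n)$ in the two models are at total variation distance at most $n\beta$.

Consider an estimator that sees the iterates of any number of independent runs, with step-sizes in $[\alpha,1/10]$ and total length $n$. By (iii), in one of the two models it misses $\theta^*$ by at least $1/8$ with probability at least $(1-n\beta)/2$.

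We now turn to higher orders. The case $k=2$ of the next theorem quantifies the second bound in (2).

> **Theorem 3.** Let $k\ge1$ and $r\ge\max(3,2k)$. Take a model in $\mathcal M_r(\tau)$ and a function $h\in C^{2k}$ whose derivatives of orders $1,\dots,2k$ are bounded by $1$. There are numbers $V_j$, independent of $\alpha$ and of the initial condition, with $|V_j|\le C\tau^{2j-1/2}$, such that for all $\alpha\le1/L$,
> $$\limsup_n\Big|\frac1n\sum_{i=1}^n\mathbb Eh(\theta_i)-h(\theta^*)-\sum_{j=1}^{k-1}\alpha^jV_j\Big|\le C\alpha^k\tau^{2k-1/2}.$$
> If $K$ is constant, the right-hand side can be replaced by $C(\alpha\tau)^k$.

The matching lower bound says that $k$ runs can agree exactly on a wrong answer.

> **Theorem 4.** Let $d=2$, and fix $k\ge1$ and $1=\lambda_1<\dots<\lambda_k$.
>
> (i) For every $\alpha\le\alpha_0$, there are an affine model in $\mathcal M_r(\tau)$ with $\bar f(\theta)=-\theta$ and a number
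> $$\Delta\ge c\min\{1,\alpha\tau^{3/2},\alpha^k\tau^{2k-1/2}\}$$
> such that $\mathbb E\theta_n\to(0,\Delta)$ for each of the step-sizes $\lambda_1\alpha,\dots,\lambda_k\alpha$.
>
> (ii) There is one affine model in $\mathcal M_r(\tau)$ with $\bar f(\theta)=-\theta$ for which $\lim_n|\mathbb E\theta_n|\asymp\alpha^k\tau^{2k-1/2}$ for all $\alpha\le c\tau^{-2}$.

Part (ii) with $k=1$ and $k=2$ shows that (2) can require $|V|\ge c\tau^{3/2}$ and $C'\ge c\tau^{7/2}$, however small the range of step-sizes. Since $\bar\theta_n$ is bounded, the latter bound also applies to the constant in the high-probability statement [1, Theorem 3].

### 4.2 The limits of extrapolation: Illustration of Theorems 3 and 4

Let $\bar\theta_\infty^{(\alpha)}$ denote a limit point of $\mathbb E\bar\theta_n$ at step-size $\alpha$. Define
$$\mathcal E_k(\alpha,\tau)=\inf_\Psi\ \sup\big|\Psi\big(\bar\theta_\infty^{(\lambda_1\alpha)},\dots,\bar\theta_\infty^{(\lambda_k\alpha)}\big)-\theta^*\big|.$$
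The supremum is over $\mathcal M_r(\tau)$, initial conditions and limit points. The function $\Psi$ is arbitrary and may depend on $\alpha$ and $\tau$.

> **Corollary 5.** For $d=2$, $r\ge\max(3,2k)$ and $\alpha\le\alpha_0$, the relation (3) holds. Richardson–Romberg extrapolation attains the upper bound, in every dimension.

*Proof.* Take the linear rule whose weights satisfy $\sum_jw_j=1$ and $\sum_jw_j\lambda_j^i=0$ for $1\le i<k$. The three upper bounds follow from (A4) at $t=0$, Theorem 1 and Theorem 3.

For the lower bound, compare the model of Theorem 4(i) with the noiseless model $f(\theta)=(0,\Delta)-\theta$. They give the same input to $\Psi$, and their equilibria are $\Delta$ apart. Hence $\mathcal E_k\ge\Delta/2$. ∎

The orders of magnitude are as follows.

| Step-size | One run | $k$ runs |
|---|---|---|
| $\alpha\le\tau^{-2}$ | $\alpha\tau^{3/2}$ | $\alpha\tau^{3/2}(\alpha\tau^2)^{k-1}$ |
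| $\tau^{-2}\le\alpha\le\tau^{-3/2}$ | $\alpha\tau^{3/2}$ | $\alpha\tau^{3/2}$ |
| $\tau^{-3/2}\le\alpha\le\alpha_0$ | $1$ | $1$ |

For instance, take $\alpha=\tau^{-2}$. With a constant kernel, $k$ runs reduce the bias to $O(\tau^{-k})$. With an affine kernel, the worst case remains of order $\tau^{-1/2}$ for every fixed $k$.

## 5 Proof overview and the probing chain

### 5.1 Proof overview

Section 5.2 builds a chain that measures $\theta$, pushes it, and measures it again. Using the sign of the measured displacement gives Theorem 2 (Section 5.3).

For Theorem 4, the chain also measures even powers of the first coordinate of $\theta$ (Section 5.4). This coordinate has variance of order $\alpha\tau$ and is read at resolution $\tau^{-1/2}$, so each square contributes a factor $\alpha\tau^2$. The chain can thus produce a bias close to any prescribed power of the step-size. Interpolation then makes the $k$ runs agree.

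The upper bounds rest on Lemma 8, which shows that each derivative of $\Pi$ or $Z$ costs a factor $\rho_r(\tau)$. They are proved in Appendix A, together with the lower bounds for $r=1,2$.

### 5.2 The probing chain

Let $d\in\{1,2\}$, $\Theta=[-1,1]^d$ and $M=0$. Fix integers $m\ge1$ and $N\ge4$, and set $T=Nm$ and $a=5Nd/2$. A *sensor* is a smooth family $(p_t)_{|t|\le2}$ of laws on a finite set.

The chain has an idle state $o$, where $f=0$. It leaves $o$ with probability $1/(4T)$ at each step. On leaving, it draws a uniform sign $\sigma$, runs through a cycle of exactly $T$ steps, and returns to $o$. The cycle consists of $N$ blocks of $m$ steps, in the following order.

1. There are $N-3$ *reading blocks*. In these, $f=0$, and each transition draws a sample from $p_{\theta^{(1)}}$, where $\theta^{(1)}$ is the first coordinate of the iterate.
2. There is one *probe block*, in which $f=a(\sigma-\theta^{(1)})e_1$.
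3. There is one more reading block.
4. There is one *output block*, in which $f=a(Y-\theta^{(d)})e_d$.

The *output* $Y\in[-1,1]$ is $\sigma$ times a function of the samples of the current cycle. The state records the position in the cycle, $\sigma$, and the samples drawn so far. In our examples one statistic per block suffices, so the number of states can be taken polynomial in $m$.

For $a\alpha\le1$, the iterates stay in $\Theta$. Put
$$q=(1-a\alpha)^m,\qquad\delta=1-q,\qquad\text{so that}\quad\tfrac12\min\{1,a\alpha m\}\le\delta\le a\alpha m.$$
Let $\vartheta$ and $\vartheta'$ be the values of $\theta^{(1)}$ before and after the probe. Then
$$\vartheta'=q\vartheta+\delta\sigma,\qquad\sigma(\vartheta'-\vartheta)=\delta(1-\sigma\vartheta)\in[0,2\delta].\tag{4}$$

A subscript $i$ will refer to the $i$th cycle. We call *clock* the sequence of positions in the cycle, including the idle state. Nothing moves during idle periods, so the clock is independent of $(\vartheta_i,\sigma_i,Y_i)_{i\ge1}$.

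> **Proposition 6.** (i) The model has $\bar f(\theta)=-\theta$, total variation mixing time at most $T$, and $\|Z\|\le3T$. It belongs to $\mathcal M_r(\tau)$ if $3T\le\tau$, $L\ge2a$, and the first $r$ derivatives of the sensor have $\ell^1$ norm at most $L$.
>
> (ii) If $d=2$, then $\vartheta_i$ converges in law to $\vartheta_\infty=\delta\sum_{j\ge0}q^j\sigma'_j$, where the $\sigma'_j$ are independent uniform signs. Moreover, $\mathbb E\theta_n\to(0,y)$, where $y$ is the mean output of a cycle started from $\vartheta\sim\vartheta_\infty$.

*Proof.* (i) From any state, the chain reaches $o$ within $T$ steps. Hence $(K^T)_{x,o}\ge(1-\frac1{4T})^T\ge\frac34$. This gives $\|K^n-\Pi\|\le2\cdot4^{-\lfloor n/T\rfloor}$, and so $\|Z\|\le\sum_n\|K^n-\Pi\|\le3T$.

Each block has stationary mass $1/(5N)$. When $\theta$ is frozen, the samples are independent of $\sigma$, so $\sigma$ and $Y$ both have mean zero. Therefore
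$$\bar f(\theta)=-\tfrac d2\big(\theta^{(1)}e_1+\theta^{(d)}e_d\big)=-\theta.$$
The remaining assumptions are immediate.

(ii) For $d=2$ we have $\vartheta_{i+1}=q\vartheta_i+\delta\sigma_i$, which gives the convergence in law. Since $\mathbb E[Y_i\mid\vartheta_i]$ is a fixed continuous function of $\vartheta_i$, we get $\mathbb EY_i\to y$. Given the clock, the two coordinates of $\theta_n$ are exponential moving averages, with deterministic weights, of the $\sigma_i$ and of the $Y_i$. Their means tend to $0$ and $y$. ∎

The displacement (4) is detected as a change of phase. Let $U$ be a complex function of the samples of one block, with $|U|\le1$. Suppose that its mean under $p_t$ is $\chi(t)=|\chi(t)|e^{\mathrm i\Phi(t)}$, with $\Phi$ nondecreasing. Compute $U$ and $U'$ on the blocks just before and just after the probe. They are independent given $(\vartheta,\sigma)$, so (4) yields
$$\mathbb E\big[\sigma\operatorname{Im}(U'\overline U)\mid\vartheta,\sigma\big]=|\chi(\vartheta)\chi(\vartheta')|\,\sin|\Phi(\vartheta')-\Phi(\vartheta)|.\tag{5}$$

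Our main sensor is the *coin* $p_t(\pm1)=(2\pm t)/4$, which makes the model affine. Let $S$ be the sum of the samples of a block, and let $U=e^{\mathrm i\omega S}$ with $0<\omega\le m^{-1/2}$. Then
$$\chi_\omega(t)=\big(\cos\omega+\tfrac{\mathrm it}2\sin\omega\big)^m,\qquad\Phi_\omega(t)=m\arctan\big(\tfrac t2\tan\omega\big).$$
We have $\omega\le\tan\omega\le2\omega$ and $\cos^m\omega\ge(1-\frac1{2m})^m\ge\frac12$. Hence, for $|t|\le1$ and with absolute constants,
$$\tfrac12\le|\chi_\omega(t)|\le1,\qquad\tfrac14m\omega\le\Phi_\omega'(t)\le m\omega,\tag{6}$$
$$|\chi_\omega(t)|=|\chi_\omega(0)|\,(1+O(t^2)),\qquad\Phi'_\omega(t)=\Phi'_\omega(0)\,(1+O(t^2)).\tag{7}$$

### 5.3 A false equilibrium: proof of Theorem 2

Take $d=1$, $N=4$, $m=\lfloor\tau/12\rfloor$ and the coin, so that $a=10$. Start from $(0,o)$. Let $S$ and $S'$ be the sums of the two reading blocks, and set
$$G=\sigma(S'-S),\qquad Y=\tfrac12\operatorname{sign}G,$$
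with $\operatorname{sign}0=0$. Then
$$\vartheta_{i+1}=q^2\vartheta_i+q\delta\sigma_i+\delta Y_i.\tag{8}$$
Since $q+\frac12\le\frac34(1+q)$, induction gives $|\vartheta_i|\le\frac34$. Thus $\sigma(\vartheta'-\vartheta)\ge\delta/4$ in every cycle.

**Proof of (i).** Condition on $(\vartheta,\sigma)$. The binomial family has a monotone likelihood ratio, so $\mathbf P(G=j)\ge\mathbf P(G=-j)$ for $j>0$. Consequently $\mathbb E\operatorname{sign}G\ge\mathbb E\sin(\omega G)$ for every $\omega$.

Choose $\omega=\min\{m^{-1/2},1/(2m\delta)\}$. By (6), the angle in (5) lies in $[m\omega\delta/16,\,1]$. Since $\sin x\ge x/2$ on $[0,1]$,
$$\mathbb EY_i\ge y_0:=\frac{m\omega\delta}{256}\ge c\min\{1,\alpha\tau^{3/2}\}.$$
By (8), $\mathbb E\vartheta_i\ge0$ and $\liminf_i\mathbb E\vartheta_i\ge y_0/2$.

Given the clock, $\theta_n$ is a deterministic convex combination of $\vartheta_i$, $\sigma_i$ and $Y_i$ for some $i$. All three have nonnegative means. When $X_n=o$, the iterate equals the starting value of the next cycle. As $\mathbf P(X_n=o)\to4/5$, we obtain $\liminf_n\mathbb E\theta_n\ge2y_0/5$.

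**Proof of (iii).** Given the past and $\sigma$, the variable $G$ is a sum of $2m$ independent signs, with total mean at least $m\delta/8$. Hoeffding's inequality gives
$$\mathbf P(Y\ne\tfrac12)\le e^{-m\delta^2/256}\le\beta.$$
The second model has the same clock and signs, draws no samples, and always uses $Y=\frac12$. Its kernel is constant and satisfies the same mixing bounds. Its mean drift is $-\frac12\theta+\frac12(\frac12-\theta)=\frac14-\theta$. The two trajectories agree until the first cycle with $Y\ne\frac12$, and a union bound gives (iii).

**Proof of (ii).** Let $\tilde\vartheta_i$ solve (8) with $Y_i\equiv\frac12$. Its variance is at most $\delta$, and its mean tends to $\frac1{2(2-\delta)}=\frac14+O(\delta)$.

The difference $\vartheta_i-\tilde\vartheta_i$ is a combination of the $Y_j-\frac12$ with nonnegative weights of sum at most $1$. By Jensen's inequality, its second moment is at most $\beta$. Finally, $\theta_n$ moves by at most $4\delta$ within a cycle, and $\delta\le\alpha\tau$. Conditioning on the clock gives (ii). ∎

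### 5.4 Making $k$ runs agree: proof of Theorem 4

Take $d=2$, $N=2k+2$ and the coin. Let $\kappa\le1/(a\lambda_k)$ be a small constant. Until it is fixed below, hidden constants do not depend on it. For $\alpha\le\kappa$ and $\tau\ge3N$, set
$$m=\Big\lfloor\min\Big\{\frac\tau{3N},\Big(\frac\kappa\alpha\Big)^{2/3}\Big\}\Big\rfloor,\quad\eta=\min\{\alpha m^2,\kappa\},\quad\omega=\frac1{\sqrt m},\quad\nu=\sqrt{\frac\eta{\alpha m^3}}.$$
Then $\alpha m^{3/2}\le\kappa$ and $1/m\le\nu\le m^{-1/2}$.

Let $S_1,\dots,S_{2k-2},S$ be the block sums before the probe, and let $S'$ be the sum after it. For $0\le l<k$, consider the output
$$Y^{[l]}=\sigma\sin\big(\omega(S'-S)\big)\prod_{j=1}^{2l}\sin(\nu S_j).$$
Run this model with step-size $\lambda\alpha$, where $1\le\lambda\le\lambda_k$, and let $y_l(\lambda)$ be the limit in Proposition 6(ii). For this step-size,
$$\delta=a\lambda\alpha m\,(1+O(\kappa)),\qquad\delta\sqrt m=O(\kappa),\qquad m^2\nu^2\delta=O(\kappa).\tag{9}$$

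**Mean output of one cycle.** The blocks are independent given $(\vartheta,\sigma)$, and the law of $S_j$ does not depend on $\sigma$. Hence
$$\mathbb E[Y^{[l]}\mid\vartheta=t]=W(t)\,\psi(t)^{2l},$$
where $W$ is the average of (5) over $\sigma$, and $\psi=|\chi_\nu|\sin\Phi_\nu$.

By (4) and (7), the angle in (5) equals $\Phi_\omega'(0)\,\delta(1-\sigma t)(1+O(t^2+\delta^2))$. By (6) and (9), it is $O(\kappa)$. Using $\sin x=x(1+O(x^2))$ and averaging over $\sigma$, we get
$$W(t)=W_0\,\delta\,(1+O(\kappa+t^2)),\qquad W_0=|\chi_\omega(0)|^2\Phi_\omega'(0)\asymp\sqrt m.$$
In the same way, since $m\nu\ge1$,
$$\psi(t)=\psi_0\,t\,(1+O(m^2\nu^2t^2)),\qquad\psi_0=|\chi_\nu(0)|\Phi_\nu'(0)\asymp m\nu.$$
Also, $|\psi(t)|\le C\psi_0|t|$ by (6). The relative error therefore keeps the same order when $\psi$ is raised to the power $2l$. We conclude that, for all $|t|\le1$,
$$\mathbb E[Y^{[l]}\mid\vartheta=t]=W_0\,\delta\,(\psi_0t)^{2l}\big(1+O(\kappa+m^2\nu^2t^2)\big).\tag{10}$$

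**Averaging over $\vartheta_\infty$.** The odd cumulants of $\vartheta_\infty$ vanish, and its variance is $\delta/(2-\delta)$. For $j\ge2$, its cumulant of order $2j$ is $O(\delta^{2j}/(1-q^{2j}))=O(\delta^{j+1})$. The moment–cumulant formula gives, for $l\le k$,
$$\mathbb E\vartheta_\infty^{2l}=(2l-1)!!\,(\delta/2)^l\,(1+O(\delta)).$$
Together with (9) and (10), this yields
$$y_l(\lambda)=s_l\big(\lambda^{l+1}+O(\kappa)\big),\tag{11}$$
where
$$s_l=(2l-1)!!\,W_0\,a\alpha m\,\big(\psi_0^2a\alpha m/2\big)^l\asymp\alpha m^{3/2}\eta^l.$$

**Interpolation.** The matrix $(\lambda_j^{l+1})_{j,l}$ is a Vandermonde matrix with rescaled rows, so it is invertible. By (11), we can fix $\kappa$ so small that $(y_l(\lambda_j)/s_l)_{j,l}$ has a bounded inverse and the error term in (11) is at most $1/2$. There are then numbers $z_l=O(1)$ such that
$$\sum_lz_l\,y_l(\lambda_j)/s_l=1\qquad\text{for all }j.$$

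Set
$$Y=\Delta\sum_l\frac{z_l}{s_l}Y^{[l]},\qquad\Delta=c\,\alpha m^{3/2}\eta^{k-1}.$$
Since $\eta\le1$, a small $c$ ensures $|Y|\le1$. The first coordinate of $\theta$ does not depend on the output, so the limit $y$ is linear in the output. It therefore equals $\Delta$ at every step-size $\lambda_j\alpha$.

If $m=\lfloor\tau/(3N)\rfloor$, then $\Delta\ge c\min\{\alpha\tau^{3/2},\alpha^k\tau^{2k-1/2}\}$. Otherwise $\alpha m^2\ge\alpha m^{3/2}\ge\kappa/3$, and $\Delta\ge c$. This proves (i).

For (ii), let $\alpha\le\kappa\tau^{-2}$. Then $m=\lfloor\tau/(3N)\rfloor$ and $\nu=\omega$ do not depend on $\alpha$, and $\eta=\alpha m^2$. Take $Y=Y^{[k-1]}$ and apply (11) with $\lambda=1$. ∎

## 6 Conclusion / discussion

With a smooth parameter-dependent kernel, the single condition $\alpha\ll\tau^{-1}$ is replaced by two. In the worst case, the ODE locates the mean of the iterates only for $\alpha\ll\tau^{-3/2}$, and extrapolation helps only for $\alpha\ll\tau^{-2}$. Up to constants, no rule based on the asymptotic means improves on Richardson–Romberg extrapolation.

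Our chains are non-reversible and their size grows with $\tau$. We do not know the corresponding orders for reversible kernels, for a bounded number of states, or when $k$ grows with $\tau$.

## Appendix A. Proof of the main results

### A.1 Proof of Theorem 1(i)

The bound $C$ follows from (A4) at $t=0$. For the other bound, write $\rho=\rho_r(\tau)$ and $F=Zf$. By (A3) and Lemma 8, $\|F\|\le C\tau$ and $\|DF\|\le C\tau\rho$.

Let $u_i=h\circ\phi_{\alpha(n-i)}$ and $\varepsilon_i=e^{-\alpha(n-i)/L}$. We have $u_i=u_{i+1}\circ\phi_\alpha$, with $\phi_\alpha=\mathrm{id}+\alpha\bar f+O(\alpha^2)$ and $D\phi_\alpha=I+O(\alpha)$. Hence (A4) gives
$$\|Du_i\|+\|D^2u_i\|\le C\varepsilon_i,\qquad\|Du_{i+1}-Du_i\|\le C\alpha\varepsilon_i.$$
Put $z_i=\mathbb E[Du_i(\theta_i)F(\theta_i,X_i)]=O(\tau)$. Using Taylor's formula, then the Poisson equation, and then $|\theta_{i+1}-\theta_i|\le2L\alpha$, we obtain
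$$\begin{aligned}\mathbb E[u_{i+1}(\theta_{i+1})-u_i(\theta_i)]&=\alpha\,\mathbb E\big[Du_i(\theta_i)\big(f(\theta_i,X_i)-\bar f(\theta_i)\big)\big]+O(\alpha^2\varepsilon_i)\\&=\alpha\,\mathbb E\big[Du_i(\theta_i)\big(F(\theta_i,X_i)-F(\theta_i,X_{i+1})\big)\big]+O(\alpha^2\varepsilon_i)\\&=\alpha(z_i-z_{i+1})+O(\alpha^2\tau\rho\,\varepsilon_i).\end{aligned}$$
Sum over $i<n$ and use $\sum_i\varepsilon_i\le C/\alpha$. ∎

### A.2 Proof of Theorem 1(ii)

The case $r\ge3$ is Theorem 4(i) with $k=1$. For $r\in\{1,2\}$, use the probing chain with $d=2$, $N=4$ and $Y=\sigma\operatorname{Im}(U'\overline U)$. We bound the limit $y$ of Proposition 6(ii) from below.

**Case $r=1$.** Let $m$ be the largest integer with $m\le\tau/12$ and $2a\alpha m^2\le1$. The sensor returns $0$ with probability $1-1/m$. It returns each $z\in\{\pm1,\pm\mathrm i\}$ with probability
$$p_t(z)=\frac{1+\operatorname{Re}(\bar ze^{\mathrm imt})}{4m}.$$
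Its derivative has $\ell^1$ norm at most $1$.

Let $U$ be the first nonzero sample of the block, or $0$ if there is none. Then $\chi(t)=\frac12\big(1-(1-\frac1m)^m\big)e^{\mathrm imt}$, so $|\chi|\ge\frac14$ and $\Phi(t)=mt$. The angle in (5) is at most $2m\delta\le1$ and has mean $m\delta$. Therefore
$$y\ge m\delta/32\ge c\min\{1,\alpha\tau^2\}.$$

**Case $r=2$.** For $m\ge2$, put $\ell=\lceil\frac14\log_2m\rceil$. Let $m$ be the largest integer with $m\le\tau/12$ and $a\alpha m\sqrt{m\ell}\le1/16$. Define
$$p_t(\pm2^j)=4^{-j}\big(1\pm\tanh(2^jt)\big),\qquad1\le j\le\ell,$$
and put the remaining mass, which does not depend on $t$, at $0$. The first derivative has $\ell^1$ norm at most $2$. The second has $\ell^1$ norm $2\sum_j|\tanh''(2^jt)|\le16$, because $|\tanh''x|\le2\min\{|x|,1/|x|\}$.

Let $U=e^{\mathrm i\omega S}$, where $S$ is the block sum and $\omega=(4m\ell)^{-1/2}$. Note that $2^\ell\omega\le1$. We have $\chi(t)=(A+\mathrm iB(t))^m$, with
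$$A=1-2\sum_j4^{-j}(1-\cos2^j\omega)\ge1-\frac1{4m},\qquad B(t)=2\sum_j4^{-j}\sin(2^j\omega)\tanh(2^jt).$$
Thus $|\chi|\ge\frac34$. Also $0\le B'\le2\ell\omega$ everywhere, and $B'\ge\ell\omega/2$ on $J=[-2^{-\ell},2^{-\ell}]$. Since $\Phi'=mAB'/(A^2+B^2)$ and $A^2+B^2\le1$,
$$0\le\Phi'\le2\sqrt{m\ell}\quad\text{everywhere},\qquad\Phi'\ge\tfrac18\sqrt{m\ell}\quad\text{on }J.$$

The angle in (5) is at most $4\delta\sqrt{m\ell}\le1$, so (5) is always nonnegative. If $\vartheta\sim\vartheta_\infty$, then also $\vartheta'\sim\vartheta_\infty$. By Chebyshev's inequality, each lies outside $J$ with probability at most $4^\ell\delta\le4\sqrt m\,\delta\le\frac14$. With probability at least $\frac12$, both lie in $J$, and then $|\vartheta'-\vartheta|\ge\delta/2$. By the maximality of $m$,
$$y\ge c\,\delta\sqrt{m\ell}\ge c\min\{1,\alpha\tau\rho_2(\tau)\}.\qquad∎$$

### A.3 Proof of Theorem 3

Let $\rho=\sqrt\tau$, or $\rho=1$ if $K$ is constant, and let $\Lambda=\tau\rho^2$. We show that $|V_j|\le C\Lambda^j/\rho$ and that the remainder is at most $C(\alpha\Lambda)^k/\rho$.

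For a function $g(\theta,x)$, define the scaled norms
$$\|g\|_s=\max_{0\le j\le s}\rho^{-j}\|D^jg\|.$$
For $j\le k$, let $\mathcal L_jg(\theta_n,X_n)$ be the conditional expectation, given $\mathcal F_n$, of
$$\tfrac1{j!}D^jg(\theta_n,X_{n+1})\big(f(\theta_n,X_n)+M_{n+1}\big)^{\otimes j}.$$
By (A1), $\mathcal L_j$ is a differential operator whose coefficients are built from $f$, $K$ and the $Q^{(i)}$. It does not depend on $\alpha$, and $\mathcal L_0=K$. The Leibniz rule and Lemma 8 give, for $j\le s\le r$,
$$\|\bar g\|_s\le C\|g\|_s,\qquad\|Zg\|_s\le C\tau\|g\|_s,\qquad\|\mathcal L_jg\|_{s-j}\le C\rho^j\|g\|_s.\tag{12}$$

Let $\mu$ be a weak limit point of $\frac1n\sum_{i=1}^n\mathrm{Law}(\theta_i,X_i)$. By compactness, it suffices to expand $\mu(h)$ for every such $\mu$. Expanding $g(\theta_{i+1},X_{i+1})$ around $\theta_i$ and averaging over $i$ gives, for $1\le p\le k+1$,
$$\mu((I-K)g)=\sum_{j=1}^{p-1}\alpha^j\mu(\mathcal L_jg)+O(\alpha^p\|D^pg\|).\tag{13}$$

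**One expansion step.** Let $1\le p\le k$ and $g\in C^s$, with $p+1\le s\le2k$. Define
$$u=\int_0^\infty\big(\bar g\circ\phi_t-\bar g(\theta^*)\big)\,dt,\qquad w=Du\cdot f.$$
Then $\bar w=\bar g(\theta^*)-\bar g$. By (A4) and the chain rule, $\|D^ju\|\le C\max_{1\le i\le j}\|D^i\bar g\|$ for $1\le j\le s$. Hence
$$\|Du\|_{s-1}+\|w\|_{s-1}\le C\rho\|g\|_s.\tag{14}$$

The averaged version of $g+w$ is the constant $\bar g(\theta^*)$. Applying (13) to $Z(g+w)$ thus gives
$$\mu(g)+\mu(w)-\bar g(\theta^*)=\sum_{j=1}^{p-1}\alpha^j\mu\big(\mathcal L_jZ(g+w)\big)+O\big(\alpha^p\|D^pZ(g+w)\|\big).$$
Next, $(I-K)u=0$ and $\mathcal L_1u=w$. Applying (13) to $u$ at order $p+1$ gives
$$-\mu(w)=\sum_{j=1}^{p-1}\alpha^j\mu(\mathcal L_{j+1}u)+O(\alpha^p\|D^{p+1}u\|).$$
Set $\mathcal T_jg=\mathcal L_jZ(g+w)+\mathcal L_{j+1}u$. Add the two identities and use (12), (14) and $\tau\rho^{j+1}\le\Lambda^j$. We obtain
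$$\mu(g)=\bar g(\theta^*)+\sum_{j=1}^{p-1}\alpha^j\mu(\mathcal T_jg)+O\big((\alpha\Lambda)^p\|g\|_{p+1}\big),\qquad\|\mathcal T_jg\|_{s-j-1}\le C\Lambda^j\|g\|_s.\tag{15}$$

**Iteration.** Define $V_0(g)=\bar g(\theta^*)$ and, for $1\le i<k$, $V_i(g)=\sum_{j=1}^iV_{i-j}(\mathcal T_jg)$. These quantities depend neither on $\alpha$ nor on $\mu$. We claim that, for $i<k$ and $1\le p\le k$,
$$|V_i(g)|\le C\Lambda^i\|g\|_{2i},\qquad\Big|\mu(g)-\sum_{i<p}\alpha^iV_i(g)\Big|\le C(\alpha\Lambda)^p\|g\|_{2p}.\tag{16}$$
The first bound follows from (15) by induction on $i$, because $2(i-j)\le2i-j-1$ for $j\ge1$. The second follows by induction on $p$: in (15), expand each $\mu(\mathcal T_jg)$ at order $p-j$.

**The first step.** For $g=h$, we have $Zh=0$ and $\bar h=h$, whose derivatives are bounded by $1$. The right-hand side of (14) can then be replaced by $C$. Consequently (15) with $p=k$ holds with remainder $O((\alpha\Lambda)^k/\rho)$ and with $\|\mathcal T_jh\|_{2k-j-1}\le C\Lambda^j/\rho$. Applying (16) to each $\mathcal T_jh$ proves the theorem, with $V_j=V_j(h)$. ∎

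## Appendix B. Technical lemmas

Fix $\theta\in\Theta$ and a unit vector $v$, and write $K_t=K(\theta+tv)$. For complex $z$, consider the Taylor polynomial
$$P(z)=\sum_{j=0}^r\frac{z^j}{j!}D^jK(\theta)v^{\otimes j}.$$
Its rows sum to $1$. We first show that its norm stays close to $1$ on a disc of radius of order $1/\rho_r(\tau)$. Cauchy's estimates then bound the derivatives of $\Pi$ and $Z$.

### B.1 Complex perturbations of the kernel

> **Lemma 7.** Under (A2), $\|P(z)\|\le1+\frac1{16\tau}$ for all $|z|\le c/\rho_r(\tau)$.

*Proof.* Let $|z|\le\epsilon\le1$. The terms of $P$ of degree at least $2$ have total norm at most $L\epsilon^2$. Fix a row $(p_y(t))_y$ of $K_t$, and write $p_y=p_y(0)$ and $\dot p_y=p_y'(0)$. Since $\sum_y\dot p_y=0$,
$$\sum_y|p_y+z\dot p_y|-1=\sum_y\big(|p_y+z\dot p_y|-p_y-\dot p_y\operatorname{Re}z\big)\le\Sigma:=\sum_y\min\Big\{2\epsilon|\dot p_y|,\frac{\epsilon^2\dot p_y^2}{2p_y}\Big\}.$$
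The second bound in the minimum uses $\sqrt{1+x}\le1+x/2$. Indices with $p_y=0$ have $\dot p_y=0$ and are omitted.

**Case $r=1$.** We have $\Sigma\le2L\epsilon$.

**Case $r=2$.** Taylor's formula and $p_y(\pm t)\ge0$ give $\sum_y(t|\dot p_y|-p_y)_+\le Lt^2$ for $0\le t\le1$. For $t\ge1$, this sum is at most $Lt$. Let
$$I_y=\int_\epsilon^\infty(t|\dot p_y|-p_y)_+\,t^{-3}\,dt.$$
If $p_y\ge\epsilon|\dot p_y|$, then $I_y=\dot p_y^2/(2p_y)$. Otherwise, $I_y\ge|\dot p_y|/(2\epsilon)$. Hence
$$\Sigma\le4\epsilon^2\sum_yI_y\le4L\epsilon^2\log(e/\epsilon).$$

**Case $r\ge3$.** Let $B_y=\sup_{|t|\le1}|p_y''(t)|\le|p_y''(0)|+\int_{-1}^1|p_y'''|$, so that $\sum_yB_y\le3L$. Positivity gives $t|\dot p_y|\le p_y+B_yt^2/2$ for $0\le t\le1$. Choosing $t^2=p_y/(p_y+B_y)$ yields Glaeser's inequality in the form $\dot p_y^2\le\frac94p_y(p_y+B_y)$. Hence $\Sigma\le\frac98(1+3L)\epsilon^2$.

In each case, $\epsilon=c/\rho_r(\tau)$ with $c$ small gives $\Sigma+L\epsilon^2\le1/(16\tau)$. ∎

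### B.2 Derivatives of the solution of the Poisson equation

> **Lemma 8.** Under (A2) and (A3), $\Pi$ and $Z$ are $C^r$ on $\Theta$, and for $j\le r$,
> $$\|D^j\Pi\|\le C\rho_r(\tau)^j,\qquad\|D^jZ\|\le C\tau\rho_r(\tau)^j.$$

*Proof.* The unichain property is open, and $\Pi$ and $Z$ are smooth functions of a unichain matrix. This gives the regularity. For small real $t$, let $\Pi_t$ and $Z_t$ correspond to $K_t$.

Let $\gamma=1/(8\tau)$, and let $\epsilon$ be the radius in Lemma 7. On $|z|\le\epsilon$, the resolvent
$$R(z)=\gamma\big((1+\gamma)I-P(z)\big)^{-1}$$
is analytic, with $\|R(z)\|\le2$. It satisfies $R(z)\Pi_0=\Pi_0$ and $R(z)(I-P(z))=\gamma(I-R(z))$.

The matrix $R(0)$ is stochastic. Multiplying the last identity at $z=0$ by $Z_0$ gives $R(0)-\Pi_0=\gamma(I-R(0))Z_0$, whose norm is at most $2\gamma\tau=\frac14$. By the Schwarz lemma, $\|R(z)-R(0)\|\le3|z|/\epsilon$. Thus $\|R(z)-\Pi_0\|\le\frac12$ for $|z|\le\epsilon/12$. Now
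$$R(z)\big(I-P(z)+\gamma\Pi_0\big)=\gamma\big(I-R(z)+\Pi_0\big).$$
It follows that $H(z)=(I-P(z)+\gamma\Pi_0)^{-1}$ is analytic on this smaller disc, with $\|H(z)\|\le4/\gamma$.

For small real $t$, put $H_t=(I-K_t+\gamma\Pi_0)^{-1}$. From $\Pi_t(I-K_t+\gamma\Pi_0)=\gamma\Pi_0$ we get $\Pi_t=\gamma\Pi_0H_t$. Hence $(I-K_t)H_t=I-\Pi_t$, and multiplying on the left by $Z_t$ gives $Z_t=(I-\Pi_t)H_t$.

The matrices $K_t$ and $P(t)$ have the same derivatives at $0$ up to order $r$. Up to that order, $\Pi_t$ and $Z_t$ therefore have the same derivatives at $0$ as
$$\gamma\Pi_0H(z)\qquad\text{and}\qquad\big(I-\gamma\Pi_0H(z)\big)H(z).$$
These analytic functions are bounded by $4$ and $160\tau$ on $|z|\le\epsilon/12$. Cauchy's estimates finish the proof. ∎
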